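# Horizon-Optimal Replicable Policy Identification in Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicable policy identification is a reinforcement learning problem in which two runs that share a random seed, but not their data, must return the same near-optimal policy. We study it in discounted MDPs with a simulator, $S$ states, $A$ actions and effective horizon $H$. The best known bound for accuracy $\varepsilon$ and replication failure probability $\rho$ is $\tilde O(S^2A^2H^5/(\rho^2\varepsilon^2))$, whereas ordinary learning needs only the third power of $H$. We show that for $\varepsilon\le\min\{\sqrt H,H/1000\}$ the minimax sample complexity is

$$\tilde\Theta\left(\Big(SA+\frac{S^2}{\rho^2}\Big)\frac{H^3}{\varepsilon^2}\right).$$

Thus replicability costs no additional power of the horizon. Our algorithm uses the seed to draw a perturbed problem from an artificial prior. We bound its error for each fixed draw and then integrate over the draw. The algorithm does not run in polynomial time.

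## 1 Introduction

*Policy identification* is the problem of learning a near-optimal policy of a Markov decision process (MDP) from sampled transitions. With a simulator and discount factor $\gamma=1-1/H$, it takes $\tilde\Theta(SAH^3/\varepsilon^2)$ samples (Azar et al., 2013; Sidford et al., 2018; Li et al., 2020). An algorithm is *replicable* (Impagliazzo et al., 2022) if a second run with the same seed and new data returns the same output with probability at least $1-\rho$. A third party can then verify a reported policy without the original data.

Karbasi et al. (2023) and Eaton et al. (2023) introduced replicability to reinforcement learning. For discounted MDPs, Karbasi et al. use $\tilde O(S^3A^3H^5/(\rho^2\varepsilon^2))$ samples in polynomial time, or $\tilde O(S^2A^2H^5/(\rho^2\varepsilon^2))$ in exponential time. Their lower bound, for a restricted class of algorithms, grows as $H^3$. For finite horizons, Hopkins et al. (2025) obtain $\tilde O(S^2A\,\mathrm{poly}(H)/(\rho^2\varepsilon^2))$. They show that the factor $S^2$ is necessary, and that $S^2A$ is necessary if all state-action pairs are sampled equally often. None of these works determines the optimal power of the horizon.

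We settle this question with an idea from Bayesian best-arm identification. Atsidakou et al. (2022) analyze elimination by fixing the instance, keeping the prior as a bias in each gap, and integrating over the instance last. Near-ties are expensive for a fixed instance, but the prior makes them rare. Our problem has no prior, but the shared seed lets both runs draw the same perturbed instance from a prior of our choice. Replicability then becomes a Bayesian identification problem, and the same order of argument applies to every fixed MDP.

We make three contributions. First, we propose RepElim, which eliminates all but $\tilde O(S)$ state-action pairs and plans on the survivors. Second, we prove that it needs $\tilde O((SA+S^2/\rho^2)H^3/\varepsilon^2)$ samples. Third, we prove a matching lower bound for all adaptive algorithms. We also obtain the optimal replicability term for finite horizons.

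It is not obvious that $H^3$ is attainable. Value iteration computes about $SH$ numbers, and composing that many replicable decisions costs $(SH)^2$ times the price of one estimate (Hopkins et al., 2024; see also Banihashem et al., 2026). This leads back to $H^5$. Fixing only the final greedy actions is also difficult, since small errors in individual transitions accumulate over $H$ steps. We instead base our decisions on quadratically regularized occupancy measures, whose errors do not accumulate in this way.

Several ingredients come from other lines of work. Elimination by halving is due to Karnin et al. (2013), and successively refined reference values appear in Sidford et al. (2018). Li et al. (2020) perturb rewards to separate action values. Our use of exponential perturbations follows Kalai and Vempala (2005), and our solver adapts their annealing method (Kalai and Vempala, 2006). Our rounding combines correlated sampling (Holenstein, 2007) with the weights of Kindler et al. (2012). The Jacobian argument in the last stage resembles objective perturbation in privacy (Chaudhuri et al., 2011). Our lower bound follows the isoperimetric view of Hopkins et al. (2024).

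## 2 Problem Setting

An MDP has $S\ge2$ states, $A\ge2$ actions and a discount factor $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. A *pair* $x$ consists of a state $s_x$ and an action. It has a known reward $r_x\in[0,1]$ and an unknown next-state distribution $P_x$. A *sample* is one draw from $P_x$, where $x$ may be chosen adaptively.

We write $V^\pi$ for the value of a stationary policy $\pi$ and $V^*$ for the optimal value. Let $\Delta_\pi=\|V^*-V^\pi\|_\infty$. An algorithm is *$(\varepsilon,\delta)$-correct* if, on every MDP, its output satisfies $\Delta_\pi\le\varepsilon$ with probability at least $1-\delta$. It is *$\rho$-replicable* if, on every MDP, two runs with the same random seed and independent samples return the same output with probability at least $1-\rho$.

**Notation.** The Bellman residual of $V\in\mathbb R^S$ is $b_x(V)=r_x+\gamma P_xV-V(s_x)$. We write $\mathrm{sd}_x(V)$ for the standard deviation of $\gamma V(s')$ when $s'\sim P_x$. For a function $f$ on pairs, $\Sigma^\pi f(s)$ is the expected discounted sum of $f$ under $\pi$ from state $s$. Telescoping gives

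$$V^\pi-V=\Sigma^\pi b(V).\tag{1}$$

The norm $\|\cdot\|$ is Euclidean, $z_+=\max\{z,0\}$, and $e_s$ is a coordinate vector. The letter $C$ denotes absolute constants.

## 3 Replicable Elimination

Let $0<\varepsilon\le\sqrt H$ and $0<\delta\le\rho\le1/2$. Set

$$L=C_0\log\frac{SAH}{\varepsilon\delta},\quad K=L^3,\quad \zeta=\frac{\rho}{L^{11}\sqrt S},\quad m=\Big\lceil \frac{L^{14}H^3}{\varepsilon^2}\Big\rceil,\quad N=\Big\lceil\frac m{\zeta^2}\Big\rceil.$$

The absolute constant $C_0$ is so large that $L$ dominates every constant below, and $e^{L/2}$ dominates every polynomial in $S,A,H,L,1/\varepsilon,1/\delta$ that occurs. *With high probability* means outside an event of probability at most $e^{-L}$ times such a polynomial.

**Shared rounding.** Let the seed assign independent $\mathrm{Exp}(1)$ variables $E_k$ to the elements of a countable set. For a finitely supported distribution $q$ on this set, let $\mathrm{Race}(q)=\arg\min_kE_k/q(k)$.

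For a real vector $w$, $\mathrm{Round}(w)$ applies Race to a product distribution on integer vectors. Coordinate $i$ equals $k$ with probability $\cos^2(\frac\pi2(w_i-k))\mathbf 1\{|w_i-k|<1\}$. Each call uses a new part of the seed.

**Tolls.** The algorithm maintains a reference $\bar V\in[0,H]^S$ and an accuracy $\Gamma\in[\varepsilon/2,H]$. Define

$$\alpha=\frac\Gamma{L^2},\qquad \eta=\frac{\Gamma}{3K^2H(\sqrt H+\Gamma)},\qquad \sigma_x=\mathrm{sd}_x(\bar V)+\sqrt H+\Gamma,\qquad \tau^0_x=\eta\sigma_x.$$

Given a set $B$ of retained pairs and a level $j\ge0$, let $\tau_x=\tau_x^0$ for $x\in B$ and $\tau_x=2^j\tau_x^0$ otherwise. We call $K\tau_x$ the *toll* of $x$, and write $U_{B,j}$ for the optimal value under rewards $r-K\tau$.

RepElim repeatedly doubles the tolls outside $B$. Before each doubling, it adds enough pairs to $B$ to keep $U_{B,j}$ close to $V^*$. The remaining pairs eventually become too expensive to use.

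**The prior.** The pairs to add are found by a subroutine, Probe. It makes $50S$ copies of each pair, so that a heavily used pair can receive many samples. Copy $i$ inherits $s_i,P_i,b_i,\tau_i$ from its pair. It also receives an independent $G_i\sim\mathrm{Exp}(1)$ from the seed. Its *biased gap* is

$$g_i(V)=\frac{b_i(V)}{\tau_i}-K+G_i.$$

For a set $\mathcal R$ of states, let $\nu(s)=1+S/|\mathcal R|$ on $\mathcal R$ and $\nu(s)=1$ elsewhere. Put $\underline V=\bar V-4\Gamma$ and $\mathcal V=\{V:\|V-\bar V\|_\infty\le4\Gamma\}$. Probe approximately minimizes

$$F(V)=\frac1{2\Gamma^2}\sum_s\nu(s)\big(V(s)-\underline V(s)\big)^2+\frac12\sum_i g_i(V)_+^2.$$

We estimate $g_i$ by substituting the empirical transition distribution and the sample standard deviation of $\gamma\bar V(s')$. The *coarse* estimate $\check g_i$ uses $m$ samples shared by all copies of the pair. The *fine* estimate $\hat g_i$ uses $N$ samples belonging to copy $i$ alone. Let $\hat F_W$ be $F$ with its last sum replaced by $\sum_{i\in W}\hat g_i(V)_+^2$.

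> **Algorithm 1: Probe$(B,j,\mathcal R)$**
>
> 1. Draw $G$ and the coarse samples. Set $W=\emptyset$ and $\theta=1/2$.
> 2. Let $v$ be the mean of the density on $\mathcal V$ proportional to $\exp(-\hat F_W/\theta)$.
> 3. Scan the copies $i\notin W$ in a fixed order. Skip $i$ if $\check g_i(v)<\sqrt{2\theta}-1$. Otherwise draw its fine samples, unless they are already drawn. If then $\hat g_i(v)\ge\sqrt{2\theta}$, add $i$ to $W$ and go to step 2.
> 4. If $\theta>\zeta^2$, halve $\theta$ and go to step 2.
> 5. Set $\hat y_i=\hat g_i(v)_+$ for $i\in W$ and $\hat y_i=0$ otherwise. Let $(k,k')=\mathrm{Round}(v/\alpha,\,L^7\hat y)$.
> 6. Return $V'=\alpha k$ and the set $Z$ of pairs that have a copy with $k'_i\ge1$.

Probe aborts if it would draw fine samples for more than $SL^5$ copies. The main algorithm returns a fixed policy after an abort, or if some state has no retained pair at step 3.

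> **Algorithm 2: RepElim**
>
> 1. Set $\bar V=0$ and $\Gamma=H$. While $\Gamma>\varepsilon$, replace $\bar V$ by the value returned by Probe$(\emptyset,0,\emptyset)$, clipped to $[0,H]$, and halve $\Gamma$.
> 2. Set $B_0=\emptyset$ and $J=\lceil\log_2(3KH)\rceil$. For $j=0,\dots,J-1$:
>    - Set $B=B_j$ and let $\mathcal R$ contain all states.
>    - Repeat $1+\lceil\log_2S\rceil$ times:
>      - Get $(V',Z)$ from Probe$(B_j,j,\mathcal R)$ and add $Z$ to $B$.
>      - Get a value $V''$ from Probe$(B,j+1,\emptyset)$.
>      - Remove from $\mathcal R$ each $s$ with $V''(s)\ge V'(s)-18\alpha$.
>    - Set $B_{j+1}=B$.
> 3. Estimate $\tau^0_x$ from $N$ samples of each $x\in B_J$. Set $\kappa=2^{\mathrm{Round}(\log_2\hat\tau^0)}$, coordinatewise.
> 4. Form $\hat P$ from $N$ new samples of each $x\in B_J$. Let $\chi_x\sim\mathcal N(0,\kappa_x^2)$ be independent. Let $\hat q$ be the law, over $\chi$, of the optimal policy for pairs $B_J$, transitions $\hat P$ and rewards $r+\chi$. Return $\mathrm{Race}(\hat q)$.

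## 4 Analysis

Proofs omitted from this section are given in Appendix B.

**Theorem 1.** *For $0<\varepsilon\le\sqrt H$ and $0<\delta\le\rho\le1/2$, RepElim is $\rho$-replicable and $(\varepsilon,\delta)$-correct. It returns a deterministic policy, and its number of samples is always at most*

$$\Big(SA+\frac{S^2}{\rho^2}\Big)\frac{H^3}{\varepsilon^2}\cdot\mathrm{polylog}\Big(\frac{SAH}{\varepsilon\delta}\Big).$$

**Dependence on $H$.** The exponent equals that of ordinary policy identification. It improves on Karbasi et al. (2023) by $H^2$, even when $S$ and $A$ are constant.

**Dependence on $A$.** The term containing $\rho$ depends only logarithmically on $A$. All pairs receive coarse samples, but only $\tilde O(S)$ copies receive fine ones.

**Case $A\ge S/\rho^2$.** The first term dominates, so replicability costs only logarithmic factors.

### 4.1 Finite-Horizon MDPs

**Corollary 2.** *For MDPs with $H\ge2$ steps, step-dependent transitions and a simulator, the same guarantees hold with $\tilde O(SAH^4/\varepsilon^2+S^2H^5/(\rho^2\varepsilon^2))$ samples.*

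*Proof.* Use the states $(s,h)$ and one absorbing state. Set $\gamma=1-1/H$ and multiply the rewards at step $h$ by $\gamma^{H-h}$. Values at step $h$ are then multiplied by $\gamma^{H-h}\ge1/3$. Apply Theorem 1 with accuracy $\varepsilon/3$. ∎

### 4.2 Proof of Theorem 1

We first analyze one call of Probe with $G$ fixed. We then integrate out $G$ and chain the calls together.

A call is *valid* if $\|\bar V-V^*\|_\infty\le\Gamma$ and $U_{B,j}\ge V^*-\Gamma$. Lemmas 3 to 6 concern a valid call. Let $V^\circ$ minimize $F$ over $\mathbb R^S$ and let $y=g(V^\circ)_+$. Neither depends on the samples of the call.

The first lemma shows that it suffices to retain the pairs that carry most of $y$.

**Lemma 3.** *Suppose $\max_iG_i\le L$.*

*(a) We have $V^\circ\in\mathcal V$, $\|V^\circ-U_{B,j}\|_\infty\le4\alpha$, $\|y\|^2\le50S$ and $\|y\|_\infty\le L+1$.*

*(b) Let $Z$ be a set of pairs. If $y$ sums to at most $S/(3L^5)$ over the copies of pairs outside $Z$, then $U_{B\cup Z,j+1}\ge U_{B,j}-6\alpha$ on at least two thirds of $\mathcal R$.*

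For the analysis, suppose that fine samples are drawn in advance for all copies and revealed on request. Let $\hat F$ be $\hat F_W$ with $W$ containing every copy, and let $\hat V$ minimize it over $\mathcal V$. The frequentist error is governed by the number of near-ties,

$$n(V)=\#\{i:g_i(V)\ge-1\}.$$

**Lemma 4.** *Fix $G$ with $\max_iG_i\le L$. With high probability over the samples,*

$$\Gamma^{-2}\|\hat V-V^\circ\|^2+\|\hat g(\hat V)_+-y\|^2\le C\zeta^2\big(n(V^\circ)+S\big).$$

For a fixed $G$, every copy may be a near-tie. Integrating over the prior shows that this is very unlikely.

**Lemma 5.** *With high probability over $G$, we have $\max_iG_i\le L$ and*

$$n(V)\le C\big(\#\{i:g_i(V)\ge2\}+SL\big)\quad\text{for all }V\in\mathcal V.$$

*In particular, $n(V^\circ)\le CSL$.*

The prior also lets Probe minimize $\hat F$ while revealing few of its terms.

**Lemma 6.** *With high probability, Probe does not abort, $|W|\le SL^3$, and at step 5*

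$$\Gamma^{-2}\|v-\hat V\|^2+\|\hat y-\hat g(\hat V)_+\|^2\le C\zeta^2SL.$$

The *exact version* of Probe rounds $(V^\circ/\alpha,L^7y)$ with the same seed. The exact version of steps 3 and 4 of RepElim uses the true $\tau^0$ and $P$.

**Proposition 7.** *With high probability, a valid call returns $(V',Z)$ such that*

1. *$|Z|\le SL^3$ and $\|V'-U_{B,j}\|_\infty\le6\alpha$;*
2. *$U_{B\cup Z,j+1}\ge U_{B,j}-6\alpha$ on at least two thirds of $\mathcal R$.*

*The output differs from that of the exact version with probability at most $5\rho/L^3$.*

*Proof.* By Lemmas 4 to 6, with high probability the two vectors being rounded are at distance at most $CL^7\zeta\sqrt{SL}\le\rho/L^3$. Lemma 10 gives the last claim.

Rounding changes each coordinate by less than one. Hence $Z$ contains only pairs with a copy in $W$, and $\|V'-V^\circ\|_\infty\le2\alpha$. With Lemma 3(a), this proves claim 1.

Every copy of a pair outside $Z$ has $y_i\le2L^{-7}$, and at most $CSL$ entries of $y$ are positive. Thus Lemma 3(b) applies and proves claim 2. ∎

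**Lemma 8.** *Suppose $\|\bar V-V^*\|_\infty\le\Gamma$, $|B_J|\le SL^5$, and some deterministic policy $\pi_0$ using only $B_J$ has $\Delta_{\pi_0}\le\Gamma/2$. With high probability, steps 3 and 4 return a policy with $\Delta_\pi\le\Gamma$. It differs from the output of the exact version with probability at most $\rho/L$.*

We now chain these results. There are at most $L^2$ calls to Probe. We condition on the past at each call and take a union bound over the failure events.

*Step 1 of RepElim.* Lemma 11 applied to an optimal policy gives $V^*-\alpha\le U_{\emptyset,0}\le V^*$. So each call is valid, and returns a value within $7\alpha\le\Gamma/2$ of $V^*$. The condition $\|\bar V-V^*\|_\infty\le\Gamma$ is therefore preserved.

*Step 2.* We prove by induction that

$$U_{B_j,j}\ge V^*-(30j+1)\alpha\ge V^*-\Gamma/2.\tag{2}$$

The second inequality holds because $J\le L$. Assume (2) at level $j$. Doubling tolls at most doubles the loss $V^*-V^\pi+K\Sigma^\pi\tau$ of a policy, so all calls made at this level are valid.

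The value $U_{B,j+1}$ is nondecreasing in $B$. By Proposition 7, each repetition thus removes at least two thirds of $\mathcal R$, so $\mathcal R$ ends empty. A removed state satisfies

$$U_{B,j+1}(s)\ge V''(s)-6\alpha\ge V'(s)-24\alpha\ge U_{B_j,j}(s)-30\alpha.$$

This proves (2) at level $j+1$.

*Steps 3 and 4.* At level $J$, each toll outside $B_J$ is at least $K2^J\Gamma/(3K^2H)\ge\Gamma$. By (2), a deterministic policy attaining $U_{B_J,J}$ uses no such pair and is $\Gamma/2$-optimal. Also $|B_J|\le SL^5$. Lemma 8 and $\Gamma\le\varepsilon$ give correctness.

*Replicability.* A run made of exact versions is a function of the seed and the MDP. A real run departs from it with probability at most $C\rho/L\le\rho/2$. So two real runs agree with probability at least $1-\rho$.

*Samples.* The abort rule bounds the total by $L^2SAm+3SL^7N$. ∎

## 5 Lower Bounds

The lower bound also uses a prior, now on the MDP. For a fixed seed, the most likely output must change as the MDP varies, and replication fails near the places where it changes. The proof is in Appendix C.

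**Theorem 9.** *There is an absolute constant $c>0$ with the following property. For $\rho,\delta\le1/60$ and $\varepsilon\le H/1000$, every $\rho$-replicable, $(\varepsilon,\delta)$-correct algorithm with a budget of $n$ samples has*

$$n\ge c\Big(SA+\frac{S^2}{\rho^2}\Big)\frac{H^3}{\varepsilon^2}.$$

*In the setting of Corollary 2 with $S\ge3$, it has $n\ge cS^2H^5/(\rho^2\varepsilon^2)$.*

The theorem allows adaptive sampling and randomized output policies. Hence RepElim is optimal in $S,A,H,\varepsilon$ and $\rho$ simultaneously, up to logarithmic factors.

## 6 Conclusion

We determined the sample complexity of replicable policy identification in discounted MDPs with a simulator. Replicability replaces $SA$ by $SA+S^2/\rho^2$ and leaves the dependence on the horizon unchanged. The proof treats the seed as a prior, under which only $\tilde O(S)$ pairs need accurate estimates.

Three questions remain. Correlated sampling takes exponential time, and we do not know whether an efficient algorithm attains the same rate. Our upper bound does not give the optimal rate for $\varepsilon>\sqrt H$. Finally, our solver relies on the simulator, so the optimal power of the horizon in online learning is still open.

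## A Auxiliary Results

Besides the inequalities of Bernstein, Hoeffding, McDiarmid and Pinsker, we use two published facts.

- **Sample deviations** (Maurer and Pontil, 2009). The sample standard deviation of $n\ge2$ i.i.d. variables in $[0,H]$ is within $H\sqrt{2L/(n-1)}$ of the true one, with probability at least $1-2e^{-L}$.
- **Grünbaum's inequality** (Lovász and Vempala, 2007). A half-space containing the mean of a log-concave density has probability at least $1/e$.

**Lemma 10.** *$\mathrm{Race}(q)$ has law $q$. With a common seed,*

$$\mathbb P(\mathrm{Race}(p)\ne\mathrm{Race}(q))\le2\,\mathrm{TV}(p,q),\qquad \mathbb P(\mathrm{Round}(w)\ne\mathrm{Round}(w'))\le4\|w-w'\|.$$

*Proof.* The variables $E_k/q(k)$ are independent exponentials with rates $q(k)$, which gives the law. Both races select an outcome $k$ in the common support with probability

$$\frac1{\sum_l\max\{p(l)/p(k),\,q(l)/q(k)\}}\ge\frac{\min\{p(k),q(k)\}}{1+\mathrm{TV}(p,q)}.$$

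Summing over $k$ gives the first bound.

For one coordinate of Round, the square roots of the probabilities trace a curve in $\ell_2(\mathbb Z)$ with speed $\pi/2$. Moreover, $\mathrm{TV}(p,q)\le\|\sqrt p-\sqrt q\|$, and the square of the right side is subadditive over products. This gives the second bound. ∎

The definitions in Section 3 imply

$$3K^2H\le\frac1\eta\le\frac{9\sqrt m}{L},\qquad \tau_x\ge\frac{\Gamma}{3K^2H}\ge\eta\Gamma.\tag{3}$$

The next lemma is the total variance argument of Azar et al. (2013).

**Lemma 11.** *If $\|\bar V-V^*\|_\infty\le\Gamma$, then every deterministic $\pi$ satisfies $\Sigma^\pi\tau^0\le(\Gamma+\Delta_\pi)/K^2$.*

*Proof.* Write $V=V^\pi$. For $x=(s,\pi(s))$,

$$\mathrm{sd}_x(V)^2=\gamma^2P_xV^2-(V(s)-r_x)^2\le\gamma P_xV^2-V(s)^2+2H.$$

Telescoping gives $\Sigma^\pi\mathrm{sd}(V)^2\le2H^2$, so $\Sigma^\pi\mathrm{sd}(V)\le\sqrt{2H^3}$ by Cauchy–Schwarz. Since $\mathrm{sd}_x(\bar V)\le\mathrm{sd}_x(V)+\Gamma+\Delta_\pi$, we get $\Sigma^\pi\sigma\le3H(\sqrt H+\Gamma)+H\Delta_\pi$. Multiply by $\eta$. ∎

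Call an estimate *$u$-accurate at $V$* if $\hat b_x(V)/\hat\tau_x$ and $b_x(V)/\tau_x$ differ by at most $u$ after both are clipped to $[0,2K]$. If $G_i\le L$, the same bound holds for the biased gaps clipped to $[-K/2,K/2]$. Every threshold we use lies well inside this interval.

**Lemma 12.** *Fix $V\in\mathcal V$, take $n\ge m$ samples of $x$, and let $u=\sqrt{m/n}$. With high probability, the estimate is $u/4$-accurate at $V$, and*

$$\gamma|(\hat P_x-P_x)V|\le u\tau^0_x/8,\qquad |\hat\tau_x/\tau_x-1|\le u/K^2.$$

*If $n=N$, then with high probability also $\|\hat P_x-P_x\|_1\le\eta/L$, and the estimate is $1/4$-accurate on all of $\mathcal V$.*

*Proof.* We have $\mathrm{sd}_x(V)\le4\sigma_x$ and $\sigma_x\ge\sqrt H$. The range of $V$ is at most $9H$, and $n\ge HL$. Bernstein's inequality and (3) therefore give

$$\gamma|(\hat P_x-P_x)V|\le C\sigma_x\sqrt{L/n}\le Cu\tau^0_x/\sqrt L.$$

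The bound on sample deviations gives $|\hat\tau_x/\tau_x-1|\le C\sqrt{HL/n}\le u/K^2$. After clipping, these two errors contribute at most $u/8+4u/K\le u/4$.

For $n=N$, Hoeffding's inequality and a union bound over $2^S$ sign vectors give $\|\hat P_x-P_x\|_1\le\sqrt{2(S+L)/N}\le\eta/L$. Combining this with the bound at $\bar V$ gives $\gamma|(\hat P_x-P_x)V|\le(\zeta+4/L)\tau_x^0$ throughout $\mathcal V$. ∎

**Lemma 13.** *Let $G_i\sim\mathrm{Exp}(1)$ be independent, and fix $t_i\in(-\infty,\infty]$ and $a,u>0$. With probability at least $1-e^{-u}$,*

$$\#\{i:G_i\ge t_i-a\}\le2e^a\big(\#\{i:G_i\ge t_i\}+u\big).$$

*Proof.* Let $p=\mathbb P(G_i\ge t_i-a)$ and $q=\mathbb P(G_i\ge t_i)$, so that $q\ge e^{-a}p$. For $\lambda=e^{-a}/2$,

$$\mathbb E\,e^{\lambda\mathbf 1\{G_i\ge t_i-a\}-\mathbf 1\{G_i\ge t_i\}}=1+e^\lambda\big[p(1-e^{-\lambda})-q(1-e^{-1})\big]\le1.$$

Multiply over $i$ and apply Markov's inequality. ∎

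## B Proofs of Section 4

### Proof of Lemma 3

(a) Write $U=U_{B,j}$. Since $b(V^*)\le0$, every $g_i(V^*)$ is at most $L-K<0$. Also $0\le V^*-\underline V\le5\Gamma$ and $\sum_s\nu(s)\le2S$. Hence $F(V^\circ)\le F(V^*)\le25S$, and so $\|y\|^2\le50S$.

Among the $50S$ copies of each pair, one therefore has $y_i\le1$. This gives $b_x(V^\circ)\le(K+1)\tau_x$ for every pair, and consequently $\|y\|_\infty\le L+1$.

Let $\pi$ attain $U$. Validity gives $V^\pi-K\Sigma^\pi\tau\ge V^*-\Gamma$, so $\Sigma^\pi\tau\le\Gamma/K\le\alpha$. By (1),

$$V^\circ\ge V^\pi-(K+1)\Sigma^\pi\tau\ge U-\alpha\ge V^*-2\Gamma\ge\underline V+\Gamma.\tag{4}$$

Put $d_i=y_i/\tau_i$ and $\omega(s)=\nu(s)(V^\circ(s)-\underline V(s))/\Gamma^2$. Then $\omega\ge\nu/\Gamma>0$, and $\nabla F(V^\circ)=0$ reads

$$\sum_id_i(e_{s_i}-\gamma P_i)=\omega.\tag{5}$$

So every state has a copy with $d_i>0$. Let $\pi^\circ$ choose among the copies at each state in proportion to $d$. Taking the inner product of (5) with $\Sigma^{\pi^\circ}f$ shows that

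$$\langle\omega,\Sigma^{\pi^\circ}f\rangle=\sum_id_if_i\quad\text{for every }f.\tag{6}$$

A copy with $d_i>0$ has $b_i(V^\circ)\ge(K-L)\tau_i$. By (1) and (4),

$$(K-L)\Sigma^{\pi^\circ}\tau\le V^{\pi^\circ}-V^\circ\le2\Gamma.$$

In particular $V^\circ\le V^*$, so $V^\circ\in\mathcal V$. The same display gives

$$U\ge V^{\pi^\circ}-K\Sigma^{\pi^\circ}\tau\ge V^\circ-\frac{2L\Gamma}{K-L}\ge V^\circ-4\alpha\ge U-5\alpha.\tag{7}$$

Together with (4), this proves (a).

(b) We may assume that $\mathcal R$ is nonempty. Let $h=\Sigma^{\pi^\circ}(\tau\mathbf 1_{Z^c})$. By (6), $\langle\omega,h\rangle\le S/(3L^5)$. On $\mathcal R$ we have $\omega\ge S/(|\mathcal R|\Gamma)$, so the average of $Kh$ over $\mathcal R$ is at most $\alpha/3$. Thus $Kh\le\alpha$ on at least two thirds of $\mathcal R$.

The scales for $(B\cup Z,j+1)$ are at most $\tau+\tau\mathbf 1_{Z^c}$. Evaluating $\pi^\circ$ under the new tolls and using (7) gives $U_{B\cup Z,j+1}\ge U-5\alpha-Kh$. ∎

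### Proof of Lemma 4

Keep $d$ and $\omega$ from the previous proof, and define

$$D=\hat V-V^\circ,\qquad p=\hat g(\hat V)_+,\qquad y'_i=d_i\hat\tau_i,\qquad \xi=\gamma\sum_id_i(\hat P_i-P_i).$$

By (5), with $\nu D$ taken coordinatewise,

$$\nabla\hat F(\hat V)=\frac{\nu D}{\Gamma^2}+\xi-\sum_i(p_i-y'_i)\frac{e_{s_i}-\gamma\hat P_i}{\hat\tau_i}.$$

Since $V^\circ\in\mathcal V$, optimality of $\hat V$ gives $\langle\nabla\hat F(\hat V),D\rangle\le0$. Using $\nu\ge1$,

$$\Gamma^{-2}\|D\|^2\le\big\langle p-y',\,\hat g(V^\circ)-\hat g(\hat V)\big\rangle-\langle\xi,D\rangle.$$

Set $z_i=\hat g_i(V^\circ)-y_i'$ if $y_i>0$, and $z_i=\hat g_i(V^\circ)_+$ otherwise. Then $(\hat g(V^\circ)-z)_+=y'$. The scalar inequality $(a_+-a'_+)(a-a')\ge(a_+-a'_+)^2$ now gives

$$\Gamma^{-2}\|D\|^2+\|p-y'\|^2\le\langle p-y',z\rangle-\langle\xi,D\rangle.$$

By Cauchy–Schwarz,

$$\Gamma^{-2}\|D\|^2+\|p-y'\|^2\le\|z\|^2+\Gamma^2\|\xi\|^2.\tag{8}$$

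The point $V^\circ$ is fixed, so Lemma 12 applies there to all copies. It gives $\|y'-y\|\le\zeta\|y\|$. Since $\|y\|_\infty\le L+1$, it also gives $|z_i|\le2\zeta$, with $z_i=0$ whenever $g_i(V^\circ)<-1$. Hence $\|z\|^2\le4\zeta^2n(V^\circ)$.

The copies have independent samples, so $\mathbb E\|\xi\|^2\le\|d\|^2/N$. Changing one sample of copy $i$ changes $\|\xi\|$ by at most $\sqrt2d_i/N$. McDiarmid's inequality gives $\|\xi\|\le2\|d\|\sqrt{L/N}$ with high probability. By (3),

$$\Gamma\|\xi\|\le\frac{2\|y\|}{\eta}\sqrt{\frac LN}\le\zeta\|y\|.$$

Substitute these bounds into (8) and use $\|y\|^2\le50S$. ∎

### Proof of Lemma 5

The bound on $\max_iG_i$ is a union bound over $50S^2A$ copies.

By (3), each $g_i$ is $6K^2H/\Gamma$-Lipschitz in the supremum norm. So there is a fixed grid of at most $e^{SL}$ points such that each $V\in\mathcal V$ has a grid point at which all gaps are within one of their values at $V$.

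At each grid point, apply Lemma 13 with $a=5$ and $u=2SL$ to compare the events $g_i\ge-2$ and $g_i\ge3$. A union bound over the grid gives the claim. Finally, Lemma 3 gives $\#\{i:g_i(V^\circ)\ge2\}\le\|y\|^2/4\le13S$. ∎

### Proof of Lemma 6

Consider an *ideal run* that sees all fine samples, skips no copy and never aborts. Work on the events of Lemma 5 and of uniform $1/4$-accuracy of all fine estimates. Let $\hat F^*=\hat F(\hat V)$. All minima below are over $\mathcal V$. Every $\hat g_i(V^*)$ is negative, so $\hat F^*\le25S$. The Lipschitz bound on the gaps also gives $\hat F\le e^L$ on $\mathcal V$.

*End of a phase.* A phase is a period during which $\theta$ is constant. There are at most $L$ phases, and always $\theta\ge e^{-L}$.

Let $V_0$ minimize $\hat F_W$. The vector field $(V-V_0)e^{-\hat F_W(V)/\theta}$ has nonnegative outward flux through the boundary of $\mathcal V$. By the divergence theorem, $\mathbb E\langle\nabla\hat F_W(V),V-V_0\rangle\le S\theta$ under the density of step 2. Convexity then gives

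$$\hat F_W(v)\le\min\hat F_W+S\theta\le26S.$$

At the end of a phase, each $i\notin W$ has $\hat g_i(v)<\sqrt{2\theta}\le1$. A copy with $g_i(v)\ge2$ must therefore belong to $W$, where it contributes at least $1/2$ to $\hat F_W(v)$. There are at most $52S$ such copies. Lemma 5 gives $n(v)\le CSL$, so at most $CSL$ copies have $\hat g_i(v)>0$. Consequently,

$$\sum_{i\notin W}\hat g_i(v)_+^2\le CSL\theta,\qquad \hat F^*\le\hat F(v)\le\min\hat F_W+CSL\theta.\tag{9}$$

*Length of a phase.* Let $\Phi$ be the average of $\exp((\hat F^*-\hat F_W)/\theta)$ over $\mathcal V$. At the start of a phase, $\Phi\le e^{CSL}$. This follows from $\hat F^*\le25S$ in the first phase and from (9) afterwards.

Shrink $\mathcal V$ towards $\hat V$ by the factor $\theta e^{-L}$. On the resulting set, convexity gives $\hat F_W\le\hat F\le\hat F^*+\theta$. Thus $\Phi\ge e^{-1-2SL}$ at all times.

Adding $i$ raises $\hat F_W$ by at least $\theta$ on the half-space $\{\hat g_i\ge\hat g_i(v)\}$. By Grünbaum's inequality, it multiplies $\Phi$ by at most $1-e^{-1}(1-e^{-1})<4/5$. So a phase has at most $CSL$ additions, and the run has at most $T=\lfloor SL^3\rfloor$ scans.

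*Accuracy.* For real $a,a'$,

$$\tfrac12a_+^2-\tfrac12(a'_+)^2-a'_+(a-a')\ge\tfrac12(a_+-a'_+)^2.$$

Together with optimality of $\hat V$, this yields

$$2\big(\hat F(v)-\hat F^*\big)\ge\Gamma^{-2}\|v-\hat V\|^2+\|\hat g(v)_+-\hat g(\hat V)_+\|^2.$$

At termination $\theta\le\zeta^2$. Since $\min\hat F_W\le\hat F^*$, the two bounds in (9) prove the stated accuracy.

*The real run.* The ideal run is independent of the coarse samples. With high probability, all coarse estimates are therefore $1/4$-accurate at its first $T$ query points. The real run then never skips a copy that the ideal run adds, so the two coincide until an abort. Moreover, the real run samples $i$ only at a scan where $\hat g_i(v)\ge\sqrt{2\theta}-2$.

To count such copies, condition on all fine samples. A *script* is a list of the outcomes of at most $T$ scans, each being an added copy or "none". There are at most $e^{TL}$ scripts. A fixed script, together with the values $G_k$ of its copies, determines all query points and temperatures.

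For $i$ outside this script, let $t_i$ be the minimum of $\sqrt{2\theta}+K-\hat b_i(v)/\hat\tau_i$ over the scans that pass $i$. These thresholds are independent of the $G_i$ outside the script. Apply Lemma 13 with $a=2$ and $u=2TL$, and take a union bound over scripts.

For the script that actually occurs, every outside copy has $G_i<t_i$. So at most $CTL$ of them have $G_i\ge t_i-2$. The real run therefore samples at most $T+CTL\le SL^5$ copies and does not abort. ∎

### Proof of Lemma 8

Write $B=B_J$. All optimization below is restricted to $B$. By Lemma 12, with high probability $|\log_2(\hat\tau^0_x/\tau^0_x)|\le\zeta$ for all $x\in B$. Then $\tau^0_x/4\le\kappa_x\le4\tau_x^0\le1$. By Lemma 10, on this event $\kappa$ differs from its exact version with probability at most $4\zeta\sqrt{|B|}$. Fix $\kappa$ in this range.

*A perturbation bound.* Suppose that a deterministic $\pi$ is optimal for $(P,r+f)$, with value $V$, and that

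$$|f_x|\le L\tau^0_x+\eta D,\qquad\text{where }D=\|V-V^*\|_\infty.\tag{10}$$

By Lemma 11 and (3), both $\Sigma^\pi|f|$ and $\Sigma^{\pi_0}|f|$ are at most $\beta=L(2\Gamma+\Delta_\pi+D)/K^2$. Hence

$$V^*-\Gamma/2-\beta\le V\le V^\pi+\beta.$$

Thus $D$ and $\Delta_\pi$ are at most $\Gamma/2+2\beta$. Since $L/K^2=L^{-5}$, both are at most $\Gamma$.

*Correctness.* A policy that is optimal for $(\hat P,r+\chi)$, with value $V$, is also optimal with the same value for $(P,r+f)$, where $f=\chi+\gamma(\hat P-P)V$. With high probability, $|\chi_x|\le4\sqrt{2L}\,\tau_x^0$ for all $x$. Lemma 12 at $V^*$ and its $\ell_1$ bound give $\gamma|(\hat P_x-P_x)V|\le\tau_x^0+\eta D$. So (10) holds. The output has law $\hat q$, which proves the first claim.

*Replicability.* Let $V_\chi$ and $\pi_\chi$ be the optimal value and policy for $(P,r+\chi)$. The policy is almost surely unique. Let $q$ be its law and $\varphi$ the density of $\chi$. Define

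$$\Psi(\chi)=\chi-\gamma(\hat P-P)V_\chi.$$

The MDPs $(P,r+\chi)$ and $(\hat P,r+\Psi(\chi))$ have the same optimal action values. So $\Psi$ preserves the optimal policy, and exchanging $P$ with $\hat P$ gives its inverse. On the polyhedron where $\pi_\chi=\pi$, the map is affine with determinant

$$\mathcal J_\pi=\frac{\det(I-\gamma\hat P_\pi)}{\det(I-\gamma P_\pi)}>0.$$

Therefore $\hat q(\pi)=\int_{\pi_\chi=\pi}\varphi(\Psi(\chi))\mathcal J_\pi\,d\chi$. The log-sum inequality gives

$$\mathrm{KL}(q\|\hat q)\le\mathbb E_\chi\Big[\log\frac{\varphi(\chi)}{\varphi(\Psi(\chi))}-\log\mathcal J_{\pi_\chi}\Big].\tag{11}$$

We average over the samples, which are independent of $\chi$. The first term becomes $\sum_{x\in B}\mathbb E_\chi[\mathrm{sd}_x(V_\chi)^2]/(2N\kappa_x^2)$.

The perturbation bound with $f=\chi$ gives $\|V_\chi-V^*\|_\infty\le\Gamma$ with high probability. This distance is always at most $H(1+\|\chi\|_\infty)$, so Cauchy–Schwarz on the failure event bounds its second moment by $\Gamma^2+1$. Hence $\mathbb E_\chi[\mathrm{sd}_x(V_\chi)^2]\le4\sigma_x^2$. The first term is thus at most $32|B|/(N\eta^2)\le|B|\zeta^2$.

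For the second term, fix $\pi$ and replace the rows of $P_\pi$ by their estimates one at a time. By the Schur complement formula, replacing row $s$ multiplies the determinant by $\hat u/u$, where

$$u=1-\gamma P_xh,\qquad \hat u=1-\gamma\hat P_xh,\qquad x=(s,\pi(s)).$$

Here $h(s')\in[0,1]$ is the expectation of $\gamma$ raised to the hitting time of $s$ from $s'$. It depends only on the other rows. Given those rows, $\mathbb E\hat u=u$, $\hat u\ge1/H$ and $\mathrm{Var}(\hat u)\le u/N$. So

$$\mathbb E\log\frac u{\hat u}\le\mathbb E\Big[\frac{u-\hat u}{u}+\frac{(u-\hat u)^2}{u\hat u}\Big]\le\frac HN.$$

The second term in (11) therefore averages to at most $SH/N\le|B|\zeta^2$.

Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(q,\hat q)\le\zeta\sqrt{|B|}\le\rho/L^8$. Lemma 10 completes the proof. ∎

## C Proofs of Section 5

**Lemma 14.** *Let $\mu\in[-1,1]^d$ index MDPs with common rewards. Suppose that each $P_x$ has fixed support and depends affinely on at most one coordinate of $\mu$, with Fisher information at most $\mathcal I$. Suppose that each policy has a vector $z(\pi)\in[0,1]^d$ such that $\varepsilon$-optimality implies*

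$$\frac1d\sum_k\big((\mu_k)_+-\mu_kz_k(\pi)\big)\le\frac1{20}.$$

*For $\rho,\delta\le1/60$, a $\rho$-replicable, $(\varepsilon,\delta)$-correct algorithm needs $n\ge d^2/(1600\rho^2\mathcal I)$ samples.*

*Proof.* Draw $\mu$ uniformly. For a fixed seed there are finitely many transcripts, so the probability $p_\pi(\mu)$ of each output is a polynomial in $\mu$. Let $p^*=\max_\pi p_\pi$. Expectations below are over $\mu$ and the seed.

Replicability gives $\mathbb E[1-p^*]\le\mathbb E[1-\sum_\pi p_\pi^2]\le\rho$, so $\mathbb P(p^*<3/4)\le4\rho$. By correctness, an output with $p_\pi\ge3/4$ exists and fails to be $\varepsilon$-optimal with probability at most $4\delta/3$.

Define $f_k=\sum_\pi\min\{1,(4p_\pi-2)_+\}\,z_k(\pi)$. At most one summand is nonzero, so $f_k\in[0,1]$. Since $\mathbb E(\mu_k)_+=1/4$,

$$\frac1d\sum_k\mathbb E[\mu_kf_k]\ge\frac14-\frac1{20}-4\rho-\frac{4\delta}3\ge\frac1{10}.$$

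Integration by parts gives $\mathbb E[\mu_kf_k]=\frac12\mathbb E[(1-\mu_k^2)\partial_kf_k]$. Therefore $\mathbb E\sum_k|\partial_kf_k|\ge d/5$.

The quantity $\sum_k|\partial_kp_\pi|$ is the derivative of $p_\pi$ along a sign vector. The score in that direction is a sum of at most $n$ martingale differences, each of conditional variance at most $\mathcal I$. The derivative is the covariance of this score with an indicator, so it is at most $\frac12\sqrt{n\mathcal I}$. Hence, almost everywhere,

$$\sum_k|\partial_kf_k|\le2\sqrt{n\mathcal I}\;\mathbf 1\{1/2<p^*<3/4\}.$$

Taking expectations gives $d/5\le8\rho\sqrt{n\mathcal I}$. ∎

### Proof of Theorem 9

Let $\lambda=480\varepsilon/H\le1/2$.

*Discounted MDPs.* We adapt the construction of Azar et al. (2013). One state is absorbing and has reward zero. At each other state $s$, action $a$ has reward one. It moves to the absorbing state with probability $(1-\lambda\mu_{s,a})/H$, where $\mu_{s,a}\in[-1,1]$, and otherwise stays at $s$. With $u=\sum_a\pi(a|s)\mu_{s,a}$,

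$$V^\pi(s)=\frac{H}{1+\gamma(1-\lambda u)}.$$

The derivative in $u$ is at least $\lambda H/7$. So an $\varepsilon$-optimal policy has $u\ge\max_a\mu_{s,a}-1/20$ at every such state.

Set $\mu_{s,a}=0$ for $a\ge2$, and take $z_s(\pi)=\pi(1|s)$. Lemma 14 applies with $d=S-1$ and $\mathcal I=8\lambda^2/H$. It gives $n\ge cS^2H^3/(\rho^2\varepsilon^2)$.

For the other term, start from $\mu_{s,1}=1/2$ and $\mu_{s,a}=0$ for $a\ge2$. Correctness requires $\pi(1|s)\ge0.9$. If one entry $\mu_{s,a}$ with $a\ge2$ is raised to one, correctness instead requires $\pi(1|s)\le0.1$. The two transcript laws must therefore have KL divergence bounded below by a constant.

Only samples of $(s,a)$ contribute to this divergence, each by at most $8\lambda^2/H$. By the chain rule, the first MDP requires $\Omega(H/\lambda^2)$ expected samples of $(s,a)$. Summing over the $(S-1)(A-1)$ choices gives $n\ge cSAH^3/\varepsilon^2$.

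*Finite horizons.* Use $S-2$ ordinary states and two absorbing states, good and bad. The good state has reward one and all others have reward zero. From an ordinary state, an action with parameter $\mu$ leads to the good and bad states with probabilities $(1+\lambda\mu)/(2H)$ and $(1-\lambda\mu)/(2H)$. Otherwise it leads to a uniformly random ordinary state.

Action 1 has parameter $\mu_{s,h}$ at steps $h\le\lfloor H/2\rfloor$, and all other parameters are zero. Averaged over ordinary starting states, the loss of $\pi$ is

$$\sum_{h\le H/2}\Big(1-\frac1H\Big)^{h-1}\frac{\lambda(H-h)}{2H}\cdot\frac1{S-2}\sum_s\big((\mu_{s,h})_+-\mu_{s,h}\pi_h(1|s)\big).$$

This is at least $\lambda H/24$ times the average of the last bracket over $(s,h)$. So Lemma 14 applies with $d=(S-2)\lfloor H/2\rfloor$ and $\mathcal I=8\lambda^2/H$. It gives $n\ge cS^2H^5/(\rho^2\varepsilon^2)$. ∎
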